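# Convex optimization at the noise floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function on a convex body in $\mathbb R^d$ is to be minimized from function values which carry arbitrary errors of size at most $\delta$. The limiting accuracy is shown to be exactly $2d\delta/(d+1)$. The number of evaluations needed to come within $\epsilon$ of it deterministically is of order $\log(1/\epsilon)+(\delta/\epsilon)^{1/2}$, with the same exponent in every dimension. A randomized algorithm attains it exactly, in expectation, with $O(\log(1/\delta))$ evaluations on average. If $\delta$ is unknown, the limiting accuracy is $2\delta$ and the exponent $1/2$ becomes $d/2$.

## 1 Introduction

Many algorithms for convex optimization reduce a large problem to a sequence of problems in a few variables. The greedy algorithms that DeVore and Temlyakov [7] study in Banach spaces are of this kind. Their relaxation step minimizes a convex function of one or two variables, and its values may be available only approximately. Proposition 4.2 of [7] treats a convex function on $[0,1]$ with Lipschitz constant $1$, evaluated with a known error bound $\delta$. With $3+2m$ evaluations it finds a point $x_m$ such that
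$$f(x_m)-\min f\le 2^{-m}+(4m+1)\delta. \tag{1.1}$$
In this paper we ask what the smallest possible multiple of $\delta$ is in such an estimate, how many evaluations it takes to approach it, and whether it matters that $\delta$ is known. We answer these questions in every fixed dimension.

Let $K\subset\mathbb R^d$ be a convex body, and let $F(K)$ be the class of continuous convex functions on $K$ with $\max f-\min f\le1$. We write $f^*:=\min_Kf$. A function $y:K\to\mathbb R$ is *$\delta$-accurate* for $f$ if $|y-f|\le\delta$ on $K$. Nothing else is assumed about $y$. An algorithm evaluates $y$ at adaptively chosen points and returns a point $x\in K$. Its *error* is $f(x)-f^*$. We count only evaluations, and not the computations made between them. The constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$. In the theorems below, $c_d>0$ is a sufficiently small constant.

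Errors proportional to $\delta$ are known to be attainable. Inexact function values already appear in the book of Nemirovski and Yudin [11]. For $d=1$, Cohen, Lee, Miller, Pachocki and Sidford [6, Lemma 33] reach $4\delta$ with $O(\log(1/\delta))$ evaluations. Bachoc, Cesari, Colomboni and Paudice [2] give univariate upper and lower bounds which agree up to constant factors. The two linear functions in the proof of their Theorem 2 show that an error $\delta$ is unavoidable. In dimension $d$, Belloni, Liang, Narayanan and Rakhlin [3] reach $O(d\delta)$ with polynomially many evaluations. What a polynomial budget can achieve for large $d$ is studied in [14], [9] and [12]. The lower bounds in those papers show that our constants cannot be polynomial in $d$.

With unlimited evaluations, the obvious procedure is to minimize $y$, which guarantees the error $2\delta$. The correct factor is smaller. It is
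$$\kappa_d:=\frac{2d}{d+1}.$$
Let $N(\delta,\epsilon)$ be the least number of evaluations with which a deterministic algorithm can guarantee the error $\kappa_d\delta+\epsilon$ for all $f\in F(K)$ and all $\delta$-accurate $y$. Our main result is the following.

**Theorem 1.1.** *For every convex body $K\subset\mathbb R^d$ and all $0<\delta,\epsilon\le c_d$,*
$$N(\delta,\epsilon)\asymp\log\frac1\epsilon+\Big(\frac\delta\epsilon\Big)^{1/2}.$$
*In particular, for $n\ge C\log(1/\delta)$, the smallest error that can be guaranteed deterministically with $n$ evaluations lies between $\kappa_d\delta+c\delta n^{-2}$ and $\kappa_d\delta+C\delta n^{-2}$.*

Thus the factor $4m+1$ in (1.1) can be replaced by any number larger than $1$, still at logarithmic cost. For a relaxation step in two variables, any number larger than $4/3$ will do. No deterministic algorithm with a bounded number of evaluations attains $\kappa_d\delta$ itself. A randomized one does.

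**Theorem 1.2.** *Let $0<\delta\le c_d$.*

(i) *There is a randomized algorithm which, for all $f\in F(K)$ and all $\delta$-accurate $y$, uses at most $C\log(1/\delta)$ evaluations in expectation and returns $X\in K$ with $\mathbb Ef(X)-f^*\le\kappa_d\delta$.*

(ii) *No randomized algorithm guarantees a smaller expected error, even if it is given all the values of $y$.*

Both algorithms use the value of $\delta$. Suppose now that only a bound $\delta\le\Delta$ is known. Let $N_{\rm u}(\Delta,\epsilon)$ be the least number of evaluations with which one deterministic algorithm can guarantee the error $2\delta+\epsilon$ for $\delta$-accurate data, simultaneously for all $\delta\in[0,\Delta]$.

**Theorem 1.3.** *Let $0<\Delta,\epsilon\le c_d$.*

(i) *We have $N_{\rm u}(\Delta,\epsilon)\asymp\log(1/\epsilon)+(\Delta/\epsilon)^{d/2}$.*

(ii) *The factor $2$ cannot be lowered. A deterministic algorithm whose error on exact data is at most $\epsilon$ has error at least $2\Delta-6\sqrt{\Delta\epsilon}$ for some $f\in F(K)$ and some $\Delta$-accurate $y$.*

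For comparison we include a simpler fact, which shows that the minimum value is harder to find than a point of minimum.

**Proposition 1.4.** *Let $0<\delta,\epsilon\le c_d$. From $\delta$-accurate data, $f^*$ cannot be determined with error less than $\delta$. The number of evaluations needed to determine it deterministically with error $\delta+\epsilon$ is $\asymp\log(1/\epsilon)+(\delta/\epsilon)^d$.*

In §2 we obtain the constant $\kappa_d$ from Helly's theorem and prove the upper bounds in Theorem 1.3 and Proposition 1.4. The central argument is in §3. Data for which the error $\kappa_d\delta$ is nearly unavoidable determine a simplex. Further evaluations are then needed only in $d+1$ thin tubes along its medians, which is why the exponent in Theorem 1.1 does not depend on $d$. The randomized algorithm is given in §4, and all lower bounds are proved in §5.

## 2 Localization and selection

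We first reduce the problem to a region in which $f$ varies by $O(\delta)$. Reductions of this type go back to [11]. We prove the version that we need.

Put $R:=d+1$. Ellipsoids are always dilated about their centers. An ellipsoid $B\subset K$ *localizes $f$ at height $T$* if
$$f\le f^*+T\ \text{ on }B,\qquad \{x\in K:\ f(x)\le f^*+T/4\}\subset RB.$$
Once $B$ is fixed, we use affine coordinates in which it is the Euclidean unit ball. For $w\in K$ and $0<h\le1$, the ball $U(w,h):=(1-h)w+hB$ lies in $K$. If $B$ localizes $f$ at height $T$, convexity gives
$$f\le f(w)+hT\quad\text{on }U(w,h). \tag{2.1}$$
To *sample* a set $W\subset K\cap RB$ *at resolution $h$* means to choose a maximal $h$-separated subset of $W$ and to evaluate $y$ at $(1-h)v$ for each of its points $v$. This takes at most $Ch^{-d}$ evaluations. Afterwards each $U(w,h)$, $w\in W$, contains a sample point.

**Lemma 2.1.** *There is a deterministic procedure, independent of $\delta$, which constructs ellipsoids $B_0,B_1,\ldots\subset K$ with at most $C$ evaluations each and has the following property. If $16\delta\le2^{-k}$, and $f\in F(K)$ satisfies $|f-y|\le\delta$ at the points used to construct $B_0,\dots,B_k$, then $B_k$ localizes $f$ at height $2^{-k}$.*

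**Proof:** By John's theorem [8], every convex body $P$ contains an ellipsoid whose $d$-fold dilate contains $P$. Let $B_0$ be such an ellipsoid for $K$. It localizes every $f\in F(K)$ at height $1$.

Given $B=B_k$, put $T:=2^{-k}$ and $h:=1/(32dR)$. Evaluate $y$ on an $(h/3)$-net $Z$ of $K\cap RB$ with at most $C$ points, and set
$$y_*:=\min_Zy,\qquad P:={\rm conv}\{z\in Z:\ y(z)\le y_*+T/4\}.$$
Let $B_{k+1}$ be John's ellipsoid of $P$. If $P$ has no interior, let $B_{k+1}:=B_k$.

Suppose that $f$ satisfies the hypothesis for $k+1$. Then $\delta\le T/32$, and by induction $B$ localizes $f$ at height $T$. By (2.1),
$$f^*-\delta\le y_*\le f^*+hT+\delta .$$
Hence $f\le f^*+T/4+hT+2\delta\le f^*+T/2$ on $P$.

Let $\Gamma:=\{f\le f^*+T/8\}\subset RB$ and $w\in\Gamma$. Every $z\in Z\cap U(w,h)$ satisfies $y(z)\le y_*+T/8+hT+2\delta\le y_*+T/4$, and so lies in $P$. Every open half of the ball $U(w,h)$ contains a point of $Z$. Therefore its center lies in $P$, and we have shown that $(1-h)\Gamma\subset P$.

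By (2.1), $\Gamma$ contains a ball of radius $1/8$, so $P$ contains a ball of radius $1/16$. Write $B_{k+1}=o+E$ with $E=-E$. Then $P\subset o+dE$, which implies $B\subset16dE$. Thus
$$\Gamma\subset P+hRB\subset o+(d+\tfrac12)E\subset RB_{k+1}.\qquad\Box$$

The next lemma is a theorem of Bohnenblust, Karlin and Shapley [5].

**Lemma 2.2.** *Let $\mathcal B$ be a family of continuous convex functions on $K$, and let $v\in\mathbb R$. Either some $x\in K$ satisfies $b(x)\le v$ for all $b\in\mathcal B$, or there are $b_0,\dots,b_d\in\mathcal B$ and a probability vector $\mu$ such that $\sum_i\mu_ib_i>v$ on $K$.*

**Proof:** If the compact convex sets $\{b\le v\}$ have no common point, then by Helly's theorem some $d+1$ of them, not necessarily distinct, have none. Separate $(v,\dots,v)$ strictly from the closed convex set of those $t\in\mathbb R^{d+1}$ for which some $x\in K$ satisfies $b_i(x)\le t_i$ for all $i$. The separating functional has nonnegative coefficients, and we normalize it to obtain $\mu$. $\Box$

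We can now see where $\kappa_d$ comes from, and also what is lost by using a guess $\tau$ in place of $\delta$. The averaging in the proof is akin to that behind Bohnenblust's bound $d/(d+1)$ for the ratio of radius to diameter in a normed space [4].

**Proposition 2.3.** *Let $y$ be given on a finite nonempty set $Z\subset K$, and let $\tau\ge0$. There is a point $x\in K$ such that, for all $\delta\ge0$ and all $f\in F(K)$ with $|f-y|\le\delta$ on $Z$,*
$$f(x)-\min_Zf\le\psi(\delta):=\kappa_d\delta+\frac2{d+1}\big(\sqrt\delta-\sqrt\tau\big)^2.$$

**Proof:** Apply Lemma 2.2 with $v=0$ to the functions $f-\min_Zf-\psi(\delta)$. We must exclude the second alternative. Given admissible pairs $(f_i,\delta_i)$ and weights $\mu_i$, let $z_i$ minimize $f_i$ on $Z$, and put $\bar x:=\sum_j\mu_jz_j$. Then
$$\sum_i\mu_i\big(f_i(\bar x)-f_i(z_i)\big)\le\sum_{i\ne j}\mu_i\mu_j\big(y(z_j)-y(z_i)+2\delta_i\big)=2\sum_i\mu_i(1-\mu_i)\delta_i .$$
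This suffices, because
$$\sum_i\mu_i\psi(\delta_i)-2\sum_i\mu_i(1-\mu_i)\delta_i=2\sum_{i=0}^d\Big(\mu_i\sqrt{\delta_i}-\frac{\sqrt\tau}{d+1}\Big)^2\ge0.\qquad\Box$$

**Proof of the upper bound in Theorem 1.3:** Put $T_k:=2^{-k}$, and construct the $B_k$ up to the first index $k_\epsilon$ with $T_{k_\epsilon}\le\epsilon$. For each $k\le k_\epsilon$ with $T_k\le\max(32\Delta,\epsilon)$, sample $K\cap RB_k$ at resolution $\sqrt{\epsilon/T_k}/(3R)$. Summing a geometric series bounds the cost by $C\log(1/\epsilon)+C(\Delta/\epsilon)^{d/2}$. Return the point of Proposition 2.3, where $Z$ is the set of all points used and $\tau=\epsilon/4$.

Let $y$ be $\delta$-accurate for $f$, with $\delta\le\Delta$. Take the largest $k\le k_\epsilon$ for which $16\delta\le T_k$. Then $B_k$ localizes $f$ at height $T_k\le\max(32\delta,\epsilon)$. By (2.1),
$$\min_Zf-f^*\le\frac{\sqrt{\epsilon T_k}}{3R}\le\frac{2\sqrt{\delta\epsilon}}R+\frac\epsilon{3R}.$$
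Since $\psi(\delta)=2\delta-2\sqrt{\delta\epsilon}/R+\epsilon/(2R)$, the error is at most $2\delta+\epsilon$. $\Box$

**Proof of the upper bound in Proposition 1.4:** Here $\delta$ is known, so we can compute the index $k$ of the previous paragraph. Sample $K\cap RB_k$ at resolution $\min(1,\epsilon/T_k)$, which takes at most $C+C(\delta/\epsilon)^d$ evaluations. The smallest observed value lies in $[f^*-\delta,f^*+\delta+\epsilon]$. $\Box$

Together with Proposition 2.3 for $\tau=\delta$, this last sample already gives the error $\kappa_d\delta+\epsilon$, at a cost of order $(\delta/\epsilon)^d$. We next show that very little of it is needed.

## 3 A deterministic algorithm for known error

In this section and the next, $\delta$ is known. We begin by constructing the ellipsoid $B$ of Lemma 2.1 whose height lies in $[16\delta,32\delta)$, using at most $C\log(1/\delta)$ evaluations. We then divide $y$ and all functions of $F(K)$ by $2\delta$. The target error becomes
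$$\theta:=\frac d{d+1}.$$
A function of the rescaled class is *consistent* if $|f-y|\le1/2$ at all points evaluated so far. Two consistent functions differ by at most $1$ at these points. Every consistent function satisfies $f\le f^*+16$ on $B$ and has all its minimizers in $RB$.

A *witness* is a triple $(f,w,a)$, where $f$ is consistent, $w$ minimizes $f$, and $a$ is an affine function with $a\le f$ on $K$. We write $m:=f(w)$ and $b:=a-m$. An *obstruction of value $V$* consists of witnesses $(f_i,w_i,a_i)$, $i=0,\dots,d$, and a probability vector $\mu$ such that
$$\sum_i\mu_ib_i\equiv V.$$
The points $w_i$ are its *vertices*. If such an obstruction exists, every possible output has error at least $V$ for one of the $f_i$. The converse also holds.

**Lemma 3.1.** *If no obstruction has value larger than $v$, then some $x\in K$ satisfies $f(x)-f^*\le v$ for all consistent $f$.*

**Proof:** Apply Lemma 2.2 to the functions $b$ of all witnesses. Each $f$ is the supremum of its affine minorants, so the first alternative gives $x$. In the second, $g:=\sum_i\mu_ib_i$ has minimum $V>v$ on $K$. Subtracting $g-V$, which is nonnegative on $K$, from every $a_i$ gives an obstruction of value $V$. $\Box$

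Put $h_k:=2^{-k}h_0$, where $h_0=h_0(d)$ is small. We shall impose finitely many smallness conditions on $h_0$, and the constants in these conditions do not depend on $h_0$.

**Obstruction Refinement Algorithm (ORA($\delta$)).** Let $W_0:=K\cap RB$. Level $k=0,1,\dots$ consists of two steps.

(1) Sample $W_k$ at resolution $h_k$. Let $F_k$ be the set of functions which are now consistent. Let $\mathcal O_k$ be the set of obstructions formed from $F_k$ whose value exceeds $\theta-h_k$.

(2) If $\mathcal O_k$ is empty, stop. Otherwise let $W_{k+1}$ be the set of all vertices of all members of $\mathcal O_k$.

We have $\mathcal O_k\subset\mathcal O_{k-1}$ for $k\ge1$, and $W_0$ contains all minimizers of consistent functions. Thus the vertices $w_j$ of any member of $\mathcal O_k$ lie in $W_k$. By (2.1), each has an *attached sample point* $z_j$, evaluated at level $k$, with
$$|z_j-w_j|\le(R+1)h_k,\qquad f_j(z_j)\le m_j+16h_k. \tag{3.1}$$

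The analysis rests on two lemmas. The first describes a single obstruction, and the second shows how little two obstructions can differ. Primes refer to the obstruction $O'$, and $I$ is the identity matrix.

**Lemma 3.2.** *Let $O,O'\in\mathcal O_k$ and $h:=h_k$. For all $i,j$ the following hold.*

(i) *$V\le\theta+Ch$, $\ \mu_i\ge1/(2R)$, and $|\nabla a_i|\le C$.*

(ii) *$a_i(w_j')\le m_j'+1+Ch$.*

(iii) *$a_i(w_j)=m_j+1-I_{ij}+O(h)$ and $m_j=m_0+O(\sqrt h)$.*

(iv) *The $w_j$ are affinely independent, their barycentric coordinates $\lambda_i$ have Lipschitz constant at most $C$, and $|v|\le C\max_i|\langle\nabla a_i,v\rangle|$ for all $v\in\mathbb R^d$.*

**Proof:** The affine functions $\mu_i(16-b_i)$ are nonnegative on $B$, and their sum is $16-V\le16$. Hence $\mu_i|\nabla a_i|\le8$. At the sample point attached to $w_j'$ we have
$$a_i(z_j')\le f_i(z_j')\le f_j'(z_j')+1\le m_j'+1+16h.$$
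Therefore
$$\mu_i\big(a_i(w_j')-m_j'-1\big)\le Ch. \tag{3.2}$$

Put $e_{ij}:=a_i(w_j)-m_j-1+I_{ij}$. Then $e_{jj}\le0$, and (3.2) with $O'=O$ gives $\mu_ie_{ij}\le Ch$ for $i\ne j$. We average $V=\sum_i\mu_i(a_i(w_j)-m_i)$ over $j$ with the weights $\mu_j$. In the resulting double sum $m_i$ may be replaced by $m_j$, and so
$$V=1-\sum_i\mu_i^2+\sum_{i,j}\mu_i\mu_je_{ij}=\theta-\sum_i\Big(\mu_i-\frac1R\Big)^2+\sum_{i,j}\mu_i\mu_je_{ij}. \tag{3.3}$$
The last sum is at most $Ch$, while $V>\theta-h$. It follows that $V\le\theta+Ch$ and $\mu_i=1/R+O(\sqrt h)$. For small $h_0$ this proves (i), and (ii) follows from (3.2).

Now every $e_{ij}$ is at most $Ch$, and the last sum in (3.3) is at least $-h$. Hence $e_{ij}=O(h)$. The quantity $\sum_i\mu_ia_i(w_j)=m_j+1-\mu_j+O(h)$ does not depend on $j$. This gives $m_j-m_0=O(\sqrt h)$ and proves (iii).

Finally, let $\sum_j\alpha_j=0$ and $v=\sum_j\alpha_jw_j$. By (iii),
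$$\langle\nabla a_i,v\rangle=\sum_j\alpha_ja_i(w_j)=-\alpha_i+O(\sqrt h\,\|\alpha\|_\infty). \tag{3.4}$$
For small $h_0$ we obtain $\|\alpha\|_\infty\le2\max_i|\langle\nabla a_i,v\rangle|\le C|v|$. Also $|v|\le C\|\alpha\|_\infty$, since $w_j\in RB$. These inequalities give (iv). $\Box$

**Lemma 3.3.** *Let $O,O'\in\mathcal O_k$ and $h:=h_k$, and let $o$ be the centroid of $w_0,\dots,w_d$. After renumbering $O'$, there are numbers $t_j=O(\sqrt h)$ such that*
$$w_j'=w_j+Rt_j(w_j-o)+O(h),\qquad j=0,\dots,d.$$

**Proof:** Let $S,S'$ be the two simplices, and put $\Lambda_{ij}:=\lambda_i(w_j')$. Then $(\Lambda^{-1})_{ij}=\lambda_i'(w_j)$. Both matrices have column sums $1$, and their entries are bounded by Lemma 3.2(iv).

We first show that $\Lambda$ is close to a permutation matrix. Let $s:=m_0'-m_0$. Lemma 3.2(iii) gives $a_i(w_j')=m_0+1-\Lambda_{ij}+O(\sqrt h)$. We compare this with Lemma 3.2(ii), and then interchange $O$ and $O'$, to find
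$$\Lambda_{ij}\ge-s-C\sqrt h,\qquad(\Lambda^{-1})_{ij}\ge s-C\sqrt h.$$
Thus $S'$ lies in a homothetic copy of $S$ with positive ratio $1+R(s+C\sqrt h)$. Likewise $S$ lies in a homothetic copy of $S'$ with positive ratio $1+R(-s+C\sqrt h)$. Comparing volumes, the product of these ratios is at least $1$. Hence $s=O(h^{1/4})$, and all entries of $\Lambda$ and $\Lambda^{-1}$ are at least $-Ch^{1/4}$.

A nonnegative matrix with column sums $1$ and a nonnegative inverse is a permutation matrix. By compactness, we can therefore renumber $O'$ so that, with
$$H:=\Lambda-I,\qquad\sigma:=\max_{i,j}|H_{ij}|,$$
the number $\sigma$ is smaller than any prescribed constant, provided $h_0$ is small enough.

We now improve this to $\sigma=O(\sqrt h)$. Put $t_j:=m_j'-m_j$ and $\omega:=h+\sigma\sqrt h$. By Lemma 3.2(iii), $t_i-t_j=O(\sqrt h)$. The columns of $H$ sum to zero, and $w_j'-w_j=\sum_lH_{lj}w_l$. So (3.4) and Lemma 3.2(iii) give
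$$a_i(w_j')=m_j+1-H_{ij}+O(\omega),\qquad i\ne j.$$
Let $H':=\Lambda^{-1}-I=-H+H^2+O(\sigma^3)$. Using Lemma 3.2(ii), and again interchanging $O$ and $O'$, we get
$$H_{ij}\ge-t_j-C\omega,\qquad H_{ij}'\ge t_j-C\omega,\qquad i\ne j. \tag{3.5}$$

Adding these two inequalities shows that the off-diagonal entries of $H^2$ are at least $-C(\omega+\sigma^3)$. The columns of $H^2$ sum to zero, and hence
$${\rm tr}\,H^2\le C(\omega+\sigma^3). \tag{3.6}$$
Since $H'=-H+O(\sigma^2)$, the inequalities (3.5) also give
$$H_{ij}=-t_j+O(\omega+\sigma^2),\qquad i\ne j. \tag{3.7}$$
In particular $H$ is almost symmetric: $H_{ij}-H_{ji}=O(\sqrt h+\sigma^2)$. Therefore
$${\rm tr}\,H^2=\sum_{i,j}H_{ij}^2-\frac12\sum_{i,j}(H_{ij}-H_{ji})^2\ge\sigma^2-C(h+\sigma^4).$$
Together with (3.6), this yields $\sigma^2\le C(h+\sigma\sqrt h+\sigma^3)$. As $\sigma$ is small, $\sigma\le C\sqrt h$.

Now (3.7) reads $H_{ij}=-t_j+O(h)$ for $i\ne j$. Thus $t_j=O(\sqrt h)$, and
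$$w_j'-w_j=\sum_{i\ne j}H_{ij}(w_i-w_j)=Rt_j(w_j-o)+O(h).\qquad\Box$$

**Proof of the upper bound in Theorem 1.1:** If $\delta\le\epsilon/32$, return the center of the ellipsoid of Lemma 2.1 whose height lies in $(\epsilon/2,\epsilon]$. Otherwise the localization and level $0$ of the ORA($\delta$) cost at most $C\log(1/\epsilon)$ evaluations.

Suppose that $\mathcal O_k$ is nonempty, and fix one of its members. By Lemma 3.3, the whole set $W_{k+1}$ lies within $Ch_k$ of $d+1$ segments of length $C\sqrt{h_k}$. Its $h_{k+1}$-separated subsets therefore have at most $Ch_k^{-1/2}$ points. Consequently,
$$\text{level }k\ge1\text{ uses at most }Ch_k^{-1/2}\text{ evaluations}. \tag{3.8}$$

Run the algorithm until it stops or completes the first level $k$ with $h_k\le c\epsilon/\delta$. By (3.8), the additional cost is at most $C(\delta/\epsilon)^{1/2}$. By Lemma 3.2(i), no obstruction now has value larger than $\theta+Ch_k$. If the algorithm has stopped, none has value larger than $\theta$. For small $c$, Lemma 3.1 supplies a point whose error in the original scale is at most $2\delta\theta+\epsilon=\kappa_d\delta+\epsilon$. $\Box$

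## 4 A randomized algorithm

The outputs of successive levels can be chosen to converge to a point whose error is at most $\theta$. We estimate this limit without bias by the random truncation of McLeish [10] and Rhee and Glynn [13]. This device was applied to minimizers of convex functions in [1]. An unbiased estimate is not enough in itself, since Jensen's inequality works against us. We shall show that a function whose error at the limit is close to $\theta$ is correspondingly close to an affine function there.

If $\mathcal O_0$ is empty, Lemma 3.1 gives a point with error less than $\theta$, and we return it. For the rest of the section, assume that $\mathcal O_0$ is nonempty.

**Lemma 4.1.** *At each level $k$ of the ORA($\delta$) one can choose a point $x_k\in K$, using only the data obtained so far, with the following properties.*

(i) *For all $f\in F_k$ we have $f(x_k)-f^*\le\theta+Ch_k$. If the algorithm stops at level $k$, then $f(x_k)-f^*\le\theta-h_k$.*

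(ii) *For every member of $\mathcal O_k$ and every $i$, $\ b_i(x_k)=\theta+O(h_k)$.*

(iii) *$|x_k-x_{k-1}|\le Ch_k$ for $k\ge1$.*

**Proof:** We begin with an observation. Suppose that $O\in\mathcal O_k$ and $b_i(x)\le\theta+O(h_k)$ for all $i$. Since $\sum_i\mu_ib_i>\theta-h_k$ and $\mu_i\ge1/(2R)$, we have $b_i(x)=\theta+O(h_k)$ for all $i$. By Lemma 3.2(iv), any two such points $x$ are within $O(h_k)$ of each other.

If $\mathcal O_k$ is nonempty, choose $x_k$ satisfying (i) by Lemmas 3.1 and 3.2(i). The observation applies to $x_k$ and, when $k\ge1$, to $x_{k-1}$. This gives (ii) and (iii).

Suppose that the algorithm stops at level $k\ge1$. Fix $O\in\mathcal O_{k-1}$ and a large constant $A$. Apply Lemma 2.2 with $v=\theta-h_k$ to the functions $b$ of all witnesses from $F_k$, together with the $d+1$ functions $b_i-Ah_k$ coming from $O$.

Assume that the second alternative holds, and let $\nu$ be the total weight it gives to the added functions. As in Lemma 3.1, we obtain an obstruction formed from $F_{k-1}$ with value larger than $\theta-h_k+A\nu h_k$. It belongs to $\mathcal O_{k-1}$. It must involve an added function, because $\mathcal O_k$ is empty. Lemma 3.2(i) then shows that $\nu\ge1/(2R)$ and that the value is at most $\theta+Ch_{k-1}$. For large $A$ this is impossible.

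The first alternative therefore gives a point $x_k$ satisfying (i), with $b_i(x_k)\le\theta+Ah_k$ for all $i$. The observation, applied to $O$, gives (iii). $\Box$

If the algorithm stops, we continue the sequence $x_k$ as a constant. In either case it has a limit $x_\infty$, and $|x_k-x_\infty|\le Ch_k$. From now on $f$ is the true objective function, which lies in every $F_k$. By Lemma 4.1(i),
$$s:=\theta-\big(f(x_\infty)-f^*\big)\ge0,$$
and $s\ge h_k$ if the algorithm stops at level $k$.

**Lemma 4.2.** *There is $r=r(d)>0$ such that the ball $Q:=x_\infty+rB$ lies in $K$. If $a$ is an affine minorant of $f$ with $a(x_\infty)=f(x_\infty)$, then $0\le f-a\le Cs$ on $Q$.*

**Proof:** Consider any member of any $\mathcal O_j$, with centroid $o$ and attached sample points $z_l$. By Lemma 3.2(iv), its simplex contains $o+2rB$ for some $r=r(d)>0$. By Lemma 3.2(iii), $b_i(o)=\theta+O(\sqrt{h_j})$. Lemmas 4.1(ii) and 3.2(iv) then give $|x_j-o|\le C\sqrt{h_j}$, and hence $|x_\infty-o|\le C\sqrt{h_j}$. Replacing the vertices by the $z_l$ changes the support function of the simplex by $O(h_j)$ on unit vectors. Thus, for small $h_0$,
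$$Q\subset{\rm conv}\{z_0,\dots,z_d\}\subset K. \tag{4.1}$$
This is the last condition on $h_0$, which is now fixed.

Take first $j=0$. By (3.1), $f(z_l)\le m_l+1+16h_0$. Comparing $f_l$ with $f$ at a sample point in $U(w,h_0)$, where $w$ minimizes $f$, gives $m_l\le f^*+1+16h_0$. Hence $a\le f\le f^*+C$ on $Q$. Since $a(x_\infty)\ge f^*$ and $Q$ is symmetric about $x_\infty$, we also have $a\ge f^*-C$ on $Q$. So $f-a\le C$ on $Q$. This proves the lemma when $s$ is bounded below by a constant.

Now let $s$ be small, and let $t>s$ be small as well. There is a level $k$ with $\mathcal O_k\ne\emptyset$ and $h_k\le2t$. Indeed, if the algorithm stops we take the level before the last, and otherwise any sufficiently late level. Fix $O\in\mathcal O_k$. By Lemmas 4.1(ii) and 3.2(i), there is a constant $C_1\ge2$ such that
$$b_i(x_\infty)\ge\theta-C_1t,\qquad i=0,\dots,d.$$
The witness $(f,w,a)$ satisfies the same inequality, since $a(x_\infty)-f^*=\theta-s$.

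We exchange this witness for one of the witnesses of $O$. The vectors $\nabla a_i$ span $\mathbb R^d$, and $\sum_i\mu_i\nabla a_i=0$. We can therefore write $\nabla a=\sum_i\beta_i\nabla a_i$ with $\sum_i\beta_i=1$. Let $\nu:=\min\{\mu_i/\beta_i:\beta_i>0\}$. Give $a$ the weight $\nu$, and give $a_i$ the weight $\mu_i-\nu\beta_i$. These weights are nonnegative, their sum is $1$, and the weighted gradients sum to zero. One of the old witnesses has weight zero, and we discard it.

We obtain an obstruction $O'$, in which we give $(f,w,a)$ the index $0$. Evaluating at $x_\infty$ shows that its value is at least $\theta-C_1t$. Let $j$ be the largest index with $h_j>C_1t$, which exists for small $t$. Then $j<k$, $\ h_j\le2C_1t$, and $O'\in\mathcal O_j$. At its attached sample points, (3.1) and Lemma 3.2 give
$$f(z_l')\le m_l'+1-I_{0l}+16h_j,\qquad a(z_l')=m_l'+1-I_{0l}+O(h_j).$$
Thus $f-a\le Ct$ at these points, and by (4.1) also on $Q$. Letting $t\downarrow s$ completes the proof. $\Box$

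**Randomized Obstruction Refinement Algorithm (RORA($\delta$)).** Fix a large integer $k_1=k_1(d)$.

(1) Draw an integer $L\ge k_1$ with $\mathbb P(L\ge k)=p_k:=2^{-3(k-k_1)/4}$ for $k\ge k_1$.

(2) Run the ORA($\delta$) through level $L$, or until it stops, and return
$$X:=x_{k_1}+\sum_{k=k_1+1}^L\frac{x_k-x_{k-1}}{p_k}.$$

**Proof of Theorem 1.2(i):** We have $\sum_{k>k_1}h_k/p_k\le Ch_{k_1}$. By Lemma 4.1(iii),
$$\mathbb EX=x_\infty,\qquad|X-x_\infty|\le Ch_{k_1},$$
where $C$ does not depend on $k_1$. In particular $X\in Q\subset K$ for large $k_1$. The convex function $f-a$ vanishes at $x_\infty$. Lemma 4.2 therefore gives, again for large $k_1$,
$$(f-a)(X)\le Cs\,\frac{|X-x_\infty|}r\le s.$$
It follows that
$$\mathbb Ef(X)-f^*\le a(x_\infty)+s-f^*=\theta,$$
which is $\kappa_d\delta$ in the original scale. By (3.8), the expected number of evaluations is at most
$$C\log(1/\delta)+C\sum_{k>k_1}p_kh_k^{-1/2}\le C\log(1/\delta).\qquad\Box$$

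Both series in this proof converge because level $k$ moves the output by $O(2^{-k})$ and costs only $O(2^{k/2})$ evaluations. With a full grid at each level, no choice of the $p_k$ would make both converge, even for $d=1$.

## 5 Lower bounds

The logarithmic term is classical (see [11]). We include a short proof that covers all the deterministic problems at once.

**Lemma 5.1.** *A deterministic algorithm which uses $n$ exact evaluations has worst case error at least $32^{-n}/64$, both for finding a point of minimum and for finding $f^*$.*

**Proof:** By composing with an affine map of $K$ onto $[0,1]$, we may work on $[0,1]$. Start with $g_0(t)=|t-1/2|$ and $J_0=(0,1)$. Suppose that $g_k$ is convex and equals $m+s|t-p|$ on $J_k=(p-r,p+r)$. For $p'=p\pm r/4$, put
$$g_{k+1}(t):=\max\{g_k(t),\ m+sr/2+(s/4)|t-p'|\},\qquad J_{k+1}:=(p'-r/8,\,p'+r/8).$$
This function equals $g_k$ outside $J_k$, and it equals the second expression on $J_{k+1}$. The two possible intervals $J_{k+1}$ are disjoint. Choose one that misses evaluation point number $k+1$, and answer with the value of $g_{k+1}$.

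After $n$ steps, $sr=32^{-n}/2$, and the answers agree with $g_n$ and with both versions of $g_{n+1}$. Any output point has error at least $sr/32$ for one of these versions. The minima of $g_n$ and $g_{n+1}$ differ by $sr/2$. $\Box$

Each of our deterministic problems thus needs at least $c\log(1/(2\delta+\epsilon))$ evaluations, with $\Delta$ in place of $\delta$ in Theorem 1.3. Since
$$\log\frac1\epsilon\le\log\frac1{2\delta+\epsilon}+C\Big(\frac\delta\epsilon\Big)^{1/2},$$
it remains to prove the power lower bounds, and we may assume for these that $\epsilon/\delta$ is small.

They all come from one construction. By John's theorem, choose coordinates with $2B\subset K\subset2dB$, where $B$ is the unit ball. We again measure values in units of $2\delta$, and put $\epsilon':=\epsilon/(2\delta)$. Let $y$ be continuous and convex with $0\le y\le4d$ on $K$. Let $\ell\le y+1/2$ be affine, let $w\in K$, and let $0\le\xi\le1$. Define
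$$f(x):=\max\Big\{\ell(x),\ y(x)-\frac12-\xi+\frac{|x-w|}{4d}\Big\}. \tag{5.1}$$
Then $y-3/2\le f\le y+1/2$, so $2\delta f\in F(K)$ for $\delta\le1/(8d+4)$. Moreover $|f-y|\le1/2$ outside the open ball of radius $4d\xi$ about $w$. Suppose that an algorithm, run on $y$, makes no evaluation in this ball. Then it behaves identically on the admissible data for $f$ which equal $f$ inside the ball and $y$ outside it.

**Proof of the lower bound in Theorem 1.1:** Let $v_0,\dots,v_d$ be the vertices of a regular simplex inscribed in $B$. Its barycentric coordinates are $\lambda_i(x)=(1+d\langle v_i,x\rangle)/(d+1)$. Run an algorithm with at most $n$ evaluations, $n\ge1$, on
$$y:=\max\{0,-\lambda_0,\dots,-\lambda_d\}.$$
Its output $x$ satisfies $\lambda_i(x)\le1-\theta$ for some $i$.

Put $\sigma:=1/(40dn)$ and $\xi:=5\sigma^2$. Consider the points $w=(1+t)v_i$ with $t=\sigma(1+j/n)$, $j=0,\dots,n$. The open balls of radius $4d\xi=\sigma/(2n)$ about these $n+1$ points are disjoint. Choose $w$ whose ball contains no evaluation point. We have $\lambda_i(w)=1+\theta t$ and $y(w)=(1-\theta)t$. Set
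$$M:=1+\xi-(1-\theta)t,\qquad\ell:=\frac12-\frac M{1+\theta t}\,\lambda_i.$$
Since $\xi\le t\le1$, we have $0\le M\le1+\theta t$, and so $\ell\le y+1/2$. Both expressions in (5.1) equal $1/2-M$ at $w$. Consequently,
$$f(x)-f^*\ge\ell(x)-\ell(w)\ge\frac{\theta M(1+t)}{1+\theta t}=\theta\Big(1+\frac{\xi(1+t)-(1-\theta)t^2}{1+\theta t}\Big)\ge\theta(1+\xi-t^2).$$
As $t\le2\sigma$, the error in the original scale is at least
$$\kappa_d\delta\Big(1+\frac1{(40dn)^2}\Big).$$
This gives $N(\delta,\epsilon)\ge c(\delta/\epsilon)^{1/2}$. It is also the lower estimate in the second assertion of the theorem. The upper estimate there follows from §3 with $\epsilon=C\delta n^{-2}$. $\Box$

**Proof of Theorem 1.2(ii):** Take $t=\xi=0$ in the preceding construction. We obtain functions $f_0,\dots,f_d$, for all of which the same $y$ is admissible, with $f_i-f_i^*\ge1-\lambda_i$. The average of these lower bounds is $\theta$ at every point. Hence any random output has expected error at least $\theta$ for one of the $f_i$. $\Box$

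**Proof of the lower bounds in Theorem 1.3:** Use the construction with $\delta=\Delta$, and put $\beta:=\sqrt{\epsilon'}$. We may assume $\beta\le1$, since otherwise (ii) is trivial. Let $u(x)$ be the first coordinate of $x$, and run the algorithm on $y:=\max\{\beta u,-2u\}$. These are exact data for the convex function $y$, whose minimum is $0$. The output $x$ must therefore satisfy $y(x)\le\epsilon'$, and so $u(x)\le\beta$.

Take $\ell:=1/2-2u$, and let $w$ lie in the ball $B'$ of radius $1/2$ about $(3/2,0,\dots,0)$. Since $1\le u(w)\le2$, the function (5.1) satisfies $f(w)\le2\beta-1/2-\xi$. Thus
$$f(x)-f^*\ge1+\xi-4\beta.$$
For $\xi=0$ the data $y$ are admissible for $f$. In the original scale the error is at least $2\Delta-4\sqrt{2\Delta\epsilon}$, which proves (ii).

For (i), assume $\beta\le1/6$ and take $\xi=6\beta$. The displayed error then exceeds $1+\epsilon'$. Hence every $w\in B'$ must lie within $24d\beta$ of an evaluation point. Comparing volumes gives $n\ge(48d\beta)^{-d}\ge c(\Delta/\epsilon)^{d/2}$. $\Box$

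**Proof of the lower bounds in Proposition 1.4:** Take $y\equiv0$ and $\ell\equiv-3/2$. The constant function $1/2$ fits the data, while the function (5.1) has minimum $-1/2-\xi$. For $\xi=0$, this shows that the error $1/2$, which is $\delta$ in the original scale, cannot be improved. For $\xi=3\epsilon'$, no number is within $1/2+\epsilon'$ of both minima. Every $w\in B$ must therefore lie within $12d\epsilon'$ of an evaluation point, and $n\ge c(\delta/\epsilon)^d$. $\Box$

We note that the functions $2\delta f$ obtained from (5.1) have Lipschitz constants at most $C(K)\delta$, and that the $g_k$ have Lipschitz constant $1$. The upper bounds apply to Lipschitz functions after rescaling. All our results therefore hold, for small $\delta$, $\Delta$ and $\epsilon$, for the class of convex Lipschitz functions on $[0,1]^d$ considered in [7].
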